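\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\Mov}{\operatorname{Mov}}
\newcommand{\Serv}{\operatorname{Serv}}
\newcommand{\CRdet}{\operatorname{CR}_{\mathrm{det}}}
\newcommand{\CRrand}{\operatorname{CR}_{\mathrm{rand}}}

\title{A Deterministic $\Theta(D^{1/4})$-Competitive Algorithm for\\
Dynamic Mixture-of-Experts Serving on Trees of Depth $D$}
\author{Claude}
\date{Autonomous unpublished manuscript}

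\begin{document}
\maketitle

\begin{abstract}
In Dynamic Mixture-of-Experts Serving, an online algorithm shifts $k$ replica
GPUs among $m$ experts and pays for latency and for movement.  D'Ambrosio
proved a deterministic constant competitive ratio when all moves cost the same
and latency is the largest expert load.  We extend that theorem to networks.
The experts are the leaves of a tree of depth $D$ with arbitrary edge lengths,
a move costs the distance travelled, and latency is any time-varying monotone
seminorm of the loads.  We prove that a deterministic integral algorithm
achieves
\[
 \ALG_{\rm det}\leq C\,D^{1/4}\,(\OPT+kL),
\]
where $L$ is the largest root-to-leaf distance and $C$ is absolute.  We also
prove a matching lower bound, which holds for randomized algorithms and the
original latency.  The optimal ratios over trees of depth $D$ are therefore
\[
 \boxed{\CRdet(D)=\Theta(D^{1/4}),\qquad \CRrand(D)=\Theta(D^{1/4})}.
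\]
The earlier constant ratio is the case of a star with unit edges.  A constant
ratio persists on every network hierarchy of bounded depth, and is impossible
on general networks.

The upper bound follows the posterior distribution of an offline path while
moving only $O(\sqrt D)$ times as far as that path.  Rescaling balances movement
against latency, minimax removes the prior, and a pathwise rounding theorem for
trees gives integral allocations.  The algorithm is shown to exist; no
running-time bound is claimed.
\end{abstract}

\section{Introduction}

A Mixture-of-Experts (MoE) serving system lowers latency by giving extra GPUs to
busy experts, and pays whenever it reassigns one.  Huang, Lou, and Xiao
introduced the online version of this problem and gave a randomized
$O(\sqrt{\log k})$-competitive algorithm~\cite{HLX}.  Vergeres obtained ratio
$16$ for the fractional relaxation and randomized ratio $48$ for the integral
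problem, as reported in~\cite{DA}.  D'Ambrosio then proved a deterministic
integral ratio of $O(1)$~\cite{DA}, through positive-body chasing~\cite{BBLS}
and a deterministic rounding rule.

These results charge every reassignment equally, and \cite{DA} explicitly leaves
network topology outside its theorem.  Yet a move within a machine, a move
between racks, and a move between sites can have very different costs.  The cost
can also depend on the expert.  Treating all moves as equal gives a ratio that
grows with the spread of the distances, even on a weighted star.

This paper determines the effect of a tree topology.  The optimal worst-case
ratio is $\Theta(D^{1/4})$, where $D$ is the number of levels.  The upper bound
does not depend on edge lengths, degrees, the number of experts, or the replica
budget.

We first suppose that the input is drawn from a known prior and try to follow
the posterior of the offline solution.  Combining minimax with such a posterior
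is the approach of Kesselheim, Molinaro, Patton, and Singla~\cite{KMPS}.  The
difficulty here is that the posterior can move much farther than the solution
itself.  Ignoring small fluctuations saves movement, but the resulting errors
accumulate over the levels.  Each level can afford an error of about $1/D$, and
a fixed dead band of that width would suggest a movement factor of order $D$.

The main new step is a dead band that widens with uncertainty.  We measure the
adequacy of an allocation by a concave function.  Uncertainty about how a node's
mass is split among its children then creates slack, which we add to the band.
With this wider band, an error allowance of $\delta$ costs a movement factor of
only $O(\delta^{-1/2})$.  This handles trees whose edge lengths decrease
geometrically.  A random reattachment of the nodes extends it to all trees with
constant loss.

\paragraph{Contribution.}
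We prove the deterministic $O(D^{1/4})$ upper bound and the randomized
$\Omega(D^{1/4})$ lower bound.  As consequences, the optimal ratio on $m$-point
ultrametrics is $\Theta(\log^{1/4}m)$, and every $m$-point metric admits
randomized ratio $O(\log^{3/4}m)$.  We make no claim about the best numerical
constant on the unit star.

\paragraph{Verification.}
The two main theorems are proved in full from the classical facts in
Section~\ref{sec:source}.  They do not use positive-body chasing.  The proofs
have not been machine-checked.

\section{Model and main result}

Let $\cT$ be a finite tree with root $o$ whose leaves are the experts $[m]$.  A
node $v\neq o$ has parent $v^-$.  The edge between them, also called $v$, has
length $\ell_v>0$.  Write $d$ for the path metric.  Every root-to-leaf path has
at most $D\geq1$ edges and length at most $L$.

An \emph{allocation} is a vector $x\in\Z_{\geq0}^m$ with $\sum_ix_i=k$.  Let $x_v$
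be its total on the leaves below $v$.  The cheapest way to turn $x$ into $x'$
costs
\begin{equation}\label{eq:norm}
 \lVert x-x'\rVert=\sum_{v\neq o}\ell_v\,|x_v-x'_v|.
\end{equation}
The request in round $t$ is a seminorm $N_t$ on $\R^m$ that is coordinatewise
nondecreasing on $\R_{\geq0}^m$.  After seeing it, the algorithm picks an
allocation $x_t$ and pays
\[
 f_t(x_t)+\lVert x_t-x_{t-1}\rVert,
 \qquad
 f_t(x)=N_t\Bigl(\frac1{1+x_1},\ldots,\frac1{1+x_m}\Bigr).
\]
The initial allocation $x_0$ is given, and $\OPT$ is the least cost of an offline
sequence of allocations.  The model of \cite{HLX,DA} is the star with unit edges
and the \emph{bottleneck cost} $N_t(u)=\max_ir_{t,i}|u_i|$, where $r_t\geq0$ is
the workload.

An algorithm is $\Gamma$-competitive if $\E\ALG-\Gamma\cdot\OPT$ is bounded above
over all finite request sequences.  Let $\CRdet(D)$ be the supremum of the
optimal deterministic ratio over all trees of depth at most $D$, all $k$, and
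all $x_0$.  Define $\CRrand(D)$ in the same way for randomized algorithms
against an oblivious adversary.  Throughout, $C$ is an absolute constant that
may change from line to line.

\paragraph{Fractional states.}
A \emph{state} is a distribution of total mass $k$ on all nodes of the tree.  We
record it by its subtree masses, so that
\[
 z_o=k,\qquad z_v\geq0,\qquad z_v\geq\sum_{c:\,c^-=v}z_c.
\]
Formula \eqref{eq:norm} extends to states, and $f_t$ reads only their leaf
coordinates.  Paths of states always start at time $0$ with all mass at the
root.  Put
\[
 \Serv(z)=\sum_{t=1}^Tf_t(z_t),\qquad
 \Mov(z)=\sum_{t=1}^T\lVert z_t-z_{t-1}\rVert.
\]
Starting at $x_0$ instead changes the movement by at most $kL$.

\paragraph{Two properties of the service cost.}
The function $f_t$ is continuous and convex, because $N_t$ is convex and
monotone and each reciprocal is convex.  Also, if $1+z_i\leq\theta(1+x_i)$ for
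every expert $i$, then $f_t(x)\leq\theta f_t(z)$.

\begin{theorem}[Deterministic upper bound]\label{thm:upper}
There is an absolute constant $C$ such that, for every tree of depth at most $D$,
every $k\geq1$, and every $x_0$, some deterministic integral online algorithm
satisfies
\[
 \ALG_{\rm det}\leq C\,D^{1/4}\,(\OPT+kL)
\]
on all finite request sequences.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every sufficiently large $D$ there is a tree of depth at most $D$, whose
$m\leq2^D$ leaves form an ultrametric, with the following property.  For every
$k\geq m$ and every $x_0$, each randomized online algorithm has competitive
ratio $\Omega(D^{1/4})$.  This holds for bottleneck costs with one loaded expert
per round.
\end{theorem}

\paragraph{Interpretation and scope.}
For $D=L=1$, Theorem~\ref{thm:upper} gives $\ALG_{\rm det}\leq C\cdot\OPT+Ck$.
This is the main theorem of \cite{DA} up to the value of the absolute constant.
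Depth one already allows a different movement cost for each expert.  The service
costs include weighted $\ell_p$ norms of the loads, sums of the largest loads,
and maxima of nonnegative weighted sums of loads.  Routing of tokens is not a
decision in this model.

\section{Source theorems}\label{sec:source}

\paragraph{Minimax and compactness.}
We use Tychonoff's theorem and the following case of the minimax
theorem~\cite{Sion}.  Let $g_1,\ldots,g_n$ be continuous convex functions on a
nonempty compact convex subset of a Euclidean space.  If every convex
combination of them is nonpositive at some point, then all of them are
nonpositive at one common point.

\paragraph{Tree embeddings.}
Two further results are used only in Corollary~\ref{cor:metrics}.  Every
$m$-point metric embeds into the leaves of a random hierarchically separated
tree (HST), with no contraction and expected stretch $O(\log m)$~\cite{FRT}.
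Every such HST with $m$ leaves can be replaced by a weighted tree of depth
$O(\log m)$ on the same leaves, changing leaf distances by at most a constant
factor~\cite{BBMN}.

\section{A local test for one edge}\label{sec:local}

This section contains the static estimates.  Later, $a$ and $b$ will be the
unknown offline masses of a parent and a child, in suitable units.  Call a
finitely supported law $\pi$ of $(a,b)\in\R_{\geq0}^2$ \emph{normalized} if
$\E_\pi\sqrt a$ and $\E_\pi\sqrt b$ lie in $[1/2,2]$.  Put
$\omega=\sqrt{1+a+b}$.  A normalized law satisfies
\begin{equation}\label{eq:moments}
 \E_\pi\omega\leq5,\qquad \E_\pi[a/\omega]\geq\frac1{20},\qquad
 \E_\pi[b/\omega]\geq\frac1{20}.
\end{equation}
Indeed, $\omega\leq1+\sqrt a+\sqrt b$, and Cauchy--Schwarz gives
$(\E\sqrt a)^2\leq\E[a/\omega]\,\E\omega$, and likewise for $b$.

For parameters $\alpha,\beta>0$ define
\[
 A=1+\alpha a,\qquad B=1+\beta b,\qquad
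 \Theta_{\alpha,\beta}=\frac{\sqrt2\,(B-A)}{\sqrt{7A+B}},\qquad
 Q_{\alpha,\beta}=\frac{(B-A)^2}{(A+B)^{3/2}}.
\]
The test $\Theta$ lies between the increment of the square root and its tangent
approximation, with room on both sides.

\begin{lemma}[Two-sided slack]\label{lem:slack}
We have
$\displaystyle \sqrt B-\sqrt A+\frac Q{32}\leq\Theta\leq
\frac{B-A}{2\sqrt A}-\frac Q{32}$.
\end{lemma}

\begin{proof}
Let $h(\theta)=(B-A)/\bigl(2\sqrt{(1-\theta)A+\theta B}\bigr)$.  Then
$h(1/8)=\Theta$, $h(0)=(B-A)/(2\sqrt A)$, and $h'\leq-Q/4$ on $[0,1]$.  It
remains to show that $h(1/4)=(B-A)/\sqrt{3A+B}$ is at least
$(B-A)/(\sqrt A+\sqrt B)$.  This holds because
$(\sqrt A+\sqrt B)^2-(3A+B)=2\sqrt A(\sqrt B-\sqrt A)$ has the sign of $B-A$.
\end{proof}

Fix $\delta\in(0,1]$ for the rest of this section.  No constant depends on it.

\begin{lemma}[Stable response]\label{lem:response}
There is an absolute interval $I=[\beta_0,36^2]$, with $0<\beta_0<1$, such that
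for every normalized $\pi$ and every $\alpha\in[1,64]$ the equation
$\E_\pi\Theta_{\alpha,\beta}=\delta$ has a unique solution
$\beta=F_\pi(\alpha)$ in $I$.  The function $F_\pi$ is $C$-Lipschitz, and
\begin{equation}\label{eq:slope}
 |F_\pi(\alpha)-\beta|\leq C\,|\E_\pi\Theta_{\alpha,\beta}-\delta|
 \qquad(\beta\in I).
\end{equation}
\end{lemma}

\begin{proof}
At $\beta=36^2$, Lemma~\ref{lem:slack} gives
$\E\Theta\geq\E\sqrt B-\E\sqrt A\geq18-17\geq\delta$.  For $\beta\leq36^2$ we have
$\sqrt{\beta b}\leq\sqrt{7A+B}\leq C\omega$, so
$\Theta\leq\sqrt{2\beta b}-a/(C\omega)$.  By \eqref{eq:moments}, $\E\Theta<0$ at a
small absolute $\beta_0$.  Next,
\[
 \partial_\beta\Theta=\frac{b\,(15A+B)}{\sqrt2\,(7A+B)^{3/2}},\qquad
 \partial_\alpha\Theta=-\frac{a\,(7A+9B)}{\sqrt2\,(7A+B)^{3/2}}.
\]
On $[1,64]\times I$, the sum $A+B$ is within an absolute factor of $\omega^2$.
Thus \eqref{eq:moments} gives $\partial_\beta\E\Theta\geq1/C$ and
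$|\partial_\alpha\E\Theta|\leq C$.  The first bound yields the unique solution
and \eqref{eq:slope}.  Taking $\beta=F_\pi(\alpha')$ in \eqref{eq:slope} and using
the second bound yields the Lipschitz claim.
\end{proof}

\subsection{Detecting an outdated law}

Let $s=\varepsilon\sqrt\delta$, where the absolute constant
$\varepsilon\in(0,1]$ is fixed in the next proof.  The point
$\zeta=(a,b)/\omega^2$ lies in the triangle
$\{\zeta\geq0:\zeta_1+\zeta_2\leq1\}$.  For $u\in\R^2$ define
\[
 p(u)=(2s)^{-2}e^{-\lVert u\rVert_1/s},\qquad
 \rho_\pi(u)=\E_\pi\bigl[\omega\,p(u-\zeta)\bigr],\qquad
 H(\pi,\pi')^2=\int\bigl(\sqrt{\rho_\pi}-\sqrt{\rho_{\pi'}}\bigr)^2.
\]
So $H$ is a Hellinger distance between weighted laws, after adding Laplace
noise.

\begin{lemma}[Band violation]\label{lem:violation}
Let $\pi,\pi'$ be normalized, let $(\alpha,\beta)\in[1,64]\times I$, and put
$\gamma=|\E_\pi\Theta-\E_{\pi'}\Theta|$.  If $\gamma>\delta+\E_\pi Q/32$, then
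$\gamma\leq C\,H(\pi,\pi')^2$.
\end{lemma}

\begin{proof}
We have $\Theta=\omega\,g(\zeta)$, where
\[
 g(\zeta)=\frac{\sqrt2\,(\beta\zeta_2-\alpha\zeta_1)}
 {\sqrt{8(1-\zeta_1-\zeta_2)+7\alpha\zeta_1+\beta\zeta_2}}.
\]
The radicand in the denominator is affine, has bounded gradient, and is at least
$\beta_0$ on the triangle.  A fixed smooth cutoff therefore extends $g$ to $\R^2$
with $g$ and its first two derivatives bounded by absolute constants.  The
density $p$ has mean zero and second moment $O(s^2)$.  Apply Taylor's formula to
$g$ and to $g^2$, and use $\E\omega\leq5$ and $\Theta^2/\omega\leq CQ$.  This gives
\[
 \Bigl|\int g\rho_\pi-\E_\pi\Theta\Bigr|\leq Cs^2,\qquad
 \int g^2\rho_\pi\leq C(\E_\pi Q+s^2),
\]
and the first bound also holds for $\pi'$.  With
$h=\sqrt{\rho_\pi}-\sqrt{\rho_{\pi'}}$ we have
$\rho_\pi-\rho_{\pi'}=2h\sqrt{\rho_\pi}-h^2$.  By Cauchy--Schwarz,
\[
 \gamma\leq C_0\Bigl(H\sqrt{\E_\pi Q+s^2}+H^2+s^2\Bigr),
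\]
where $C_0$ is absolute and independent of $\varepsilon$.  Fix $\varepsilon$ with
$C_0\varepsilon^2\leq1/2$.  The hypothesis gives $C_0s^2\leq\gamma/2$ and
$\E_\pi Q+s^2\leq32\gamma$.  Hence $\gamma\leq C(H\sqrt\gamma+H^2)$, which implies
the claim.
\end{proof}

\subsection{Paying for an update}

The potential is a weighted form of the logarithmic scoring rule.

\begin{lemma}[Lipschitz score]\label{lem:score}
To each normalized $\pi$ one can assign a $C\delta^{-1/2}$-Lipschitz function
$\Psi_\pi:\R_{\geq0}^2\to\R_{\geq0}$ so that, for all normalized $\pi,\pi'$,
\[
 \E_\pi\Psi_\pi\leq C\delta^{-1/2},\qquad
 \E_\pi\Psi_{\pi'}-\E_\pi\Psi_\pi\geq H(\pi,\pi')^2.
\]
\end{lemma}

\begin{proof}
Since $p(u+u')\leq e^{\lVert u'\rVert_1/s}p(u)$, the function $\log\rho_\pi$ is
$(1/s)$-Lipschitz in $\ell_1$.  On the triangle,
$(2s)^{-2}e^{-2/s}\leq\rho_\pi\leq5(2s)^{-2}$.  Therefore
\[
 \psi_\pi(\zeta)=\int p(u-\zeta)\log\rho_\pi(u)\,du
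\]
is $(1/s)$-Lipschitz, and $|\psi_\pi|\leq C_1/s$ on the triangle for an absolute
$C_1$.  Set
\[
 \Psi_\pi(a,b)=\int\rho_\pi+\omega\,\bigl(C_1/s-\psi_\pi(\zeta)\bigr).
\]
Then $0\leq\Psi_\pi\leq5+2C_1\omega/s$, which bounds $\E_\pi\Psi_\pi$.  The partial
derivatives of $\omega$ in $a,b$ are at most $1/2$, and those of $\zeta$ are
$O(\omega^{-2})$.  So $\Psi_\pi$ is $(C/s)$-Lipschitz.  Finally,
\[
 \E_\pi\Psi_{\pi'}-\E_\pi\Psi_\pi
 =\int\Bigl(\rho_\pi\log\frac{\rho_\pi}{\rho_{\pi'}}-\rho_\pi+\rho_{\pi'}\Bigr)
 \geq H(\pi,\pi')^2,
\]
because $x\log(x/x')\geq2x-2\sqrt{xx'}$ for $x,x'>0$.
\end{proof}

\section{Following a hidden path on a separated tree}\label{sec:separated}

Fix a finite probability space with a filtration
$\cF_1\subseteq\cdots\subseteq\cF_T$, and write $\E_t=\E[\,\cdot\mid\cF_t]$.  A
\emph{hidden path} is any random path of states $y_1,\ldots,y_T$.  A path $z$ is
\emph{adapted} if each $z_t$ is $\cF_t$-measurable.  For a scalar process put
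$\Delta a_t=a_t-a_{t-1}$ and $V(a)=\E\sum_{t=1}^T|\Delta a_t|$.  Our target masses
are
\[
 G_{t,v}=\bigl(\E_t\sqrt{y_{t,v}}\bigr)^2.
\]
Convexity of the Euclidean norm, applied to the vector
$(\sqrt{y_{t,c}})_{c:\,c^-=v}$, gives
\begin{equation}\label{eq:super}
 \sum_{c:\,c^-=v}G_{t,c}\leq G_{t,v}.
\end{equation}

\begin{theorem}[Separated trees]\label{thm:separated}
There is an absolute $\tau\geq2$ with the following property.  Give each nonroot
node of a rooted tree a weight $W_v>0$ and a tolerance $\eta_v>0$.  Suppose that
$W_c\leq W_v/\tau$ whenever $c$ is a child of $v\neq o$, and that the tolerances
sum to at most $1$ on every path from the root.  Then every hidden path $y$ has
an adapted path $z$ with $z_{t,v}\geq G_{t,v}/16$ for all $t,v$ and
\[
 \sum_{v\neq o}W_vV(z_v)\leq C\sum_{v\neq o}W_v\,\eta_v^{-1/2}\,V(y_v).
\]
\end{theorem}

The proof occupies the rest of this section.

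\subsection{Coarse scales}

For $v\neq o$, let $S_{0,v}=0$.  Keep $S_{t,v}=S_{t-1,v}$ if this number lies in
$[G_{t,v}/4,\,4G_{t,v}]$, and otherwise set $S_{t,v}=G_{t,v}$.  Let
$J_{t,v}=\max\{S_{t,v},S_{t-1,v}\}$ when the scale changes and $J_{t,v}=0$ when it
does not.  At the root, set $S_{t,o}=k$ and $J_{t,o}=0$ for all $t\geq0$.

\begin{lemma}[Scale changes]\label{lem:scales}
For every $v\neq o$, $\E\sum_tJ_{t,v}\leq120\,V(y_v)$.
\end{lemma}

\begin{proof}
For $g,a\geq0$ let $\varphi(g,a)=(g-\max\{\sqrt a,g/16\})^2$.  This function is
$15$-Lipschitz in $a$, and $0\leq(g-\sqrt a)^2-\varphi(g,a)\leq g^2/8$.  When the
scale changes, $g=\sqrt{S_{t-1,v}}$ is replaced by $g'=\E_t\sqrt{y_{t,v}}$, and
$|g-g'|\geq\max\{g,g'\}/2$.  Hence
\[
 \E_t\bigl[\varphi(g,y_{t,v})-\varphi(g',y_{t,v})\bigr]
 \geq(g-g')^2-g^2/8\geq J_{t,v}/8.
\]
The nonnegative potential $\varphi(\sqrt{S_{t,v}},y_{t,v})$ starts at zero.  Its
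expected increase in round $t$ is at most
$\E[15|\Delta y_{t,v}|-J_{t,v}/8]$.  Sum over $t$.
\end{proof}

For a child $c$ of $v$ put $q_{t,c}=S_{t,c}/S_{t,v}$, with $0/0=0$.  By
\eqref{eq:super}, $S_{t,c}>0$ implies $S_{t,v}>0$, and
\begin{equation}\label{eq:q}
 \sum_{c:\,c^-=v}q_{t,c}\leq16.
\end{equation}

\subsection{The allocation rule}

Put $\eta_o=0$ and $\delta_c=\frac14\max\{\eta_c,\eta_{c^-}\}$.  Let $\sigma_v$ be
the sum of $2\delta_u$ over the edges $u$ between the root and $v$.  Then
$\sigma_v\leq1$.  In each round we define $z_t$ from the root down, starting with
$z_{t,o}=k$.  We set $z_{t,v}=0$ if $S_{t,v}=0$.  Otherwise we maintain
\begin{equation}\label{eq:invariant}
 0<z_{t,v}\leq S_{t,v},\qquad
 \E_t\sqrt{1+y_{t,v}/z_{t,v}}\leq3+\sigma_v.
\end{equation}
This holds at the root.  It implies $z_{t,v}\geq G_{t,v}/16\geq S_{t,v}/64$.

\paragraph{Update rule.}
Let $c$ be a child of $v$ with $S_{t,c}>0$, and use Section~\ref{sec:local} with
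$\delta=\delta_c$.  Put
\[
 (a_t,b_t)=\Bigl(\frac{y_{t,v}}{S_{t,v}},\frac{y_{t,c}}{S_{t,c}}\Bigr),\qquad
 \alpha_t=\frac{S_{t,v}}{z_{t,v}}\in[1,64].
\]
The conditional law $\pi_t$ of $(a_t,b_t)$ given $\cF_t$ is normalized.  The edge
stores a possibly older law $\hat\pi_t$.  Call round $t$ \emph{steady} for $c$ if
$S_{t,c}=S_{t-1,c}>0$ and $S_{t,v}=S_{t-1,v}$.  Keep $\hat\pi_t=\hat\pi_{t-1}$ if
the round is steady and $\beta=F_{\hat\pi_{t-1}}(\alpha_t)$ satisfies
\begin{equation}\label{eq:band}
 |\E_{\pi_t}\Theta_{\alpha_t,\beta}-\delta_c|
 \leq\delta_c+\tfrac1{32}\E_{\pi_t}Q_{\alpha_t,\beta}.
\end{equation}
Otherwise set $\hat\pi_t=\pi_t$.  In both cases define
\[
 \beta_t=F_{\hat\pi_t}(\alpha_t),\qquad
 z_{t,c}=\frac{S_{t,c}}{\max\{1,\beta_t\}}.
\]
All these choices are $\cF_t$-measurable.

\begin{lemma}[Feasibility]\label{lem:feasible}
The rule preserves \eqref{eq:invariant}, and $z_t$ is a state.
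\end{lemma}

\begin{proof}
In both cases $\beta_t$ satisfies \eqref{eq:band}.  Here $A=1+y_{t,v}/z_{t,v}$ and
$B=1+\beta_ty_{t,c}/S_{t,c}$.  Lemma~\ref{lem:slack} therefore gives
\begin{equation}\label{eq:two}
 \E_t\sqrt B\leq\E_t\sqrt A+2\delta_c,\qquad
 \E_t\frac{B-A}{\sqrt A}\geq0.
\end{equation}
If $\beta_t\geq1$, then $B=1+y_{t,c}/z_{t,c}$, and the first inequality proves
\eqref{eq:invariant} at $c$.  If $\beta_t<1$, then $z_{t,c}=S_{t,c}$, and the
expectation in \eqref{eq:invariant} is at most
$1+\sqrt{G_{t,c}/S_{t,c}}\leq3$.

Since $B-A\leq y_{t,c}/z_{t,c}-y_{t,v}/z_{t,v}$, the second inequality in
\eqref{eq:two} gives
\[
 z_{t,c}\,\E_t\bigl[y_{t,v}/\sqrt A\bigr]
 \leq z_{t,v}\,\E_t\bigl[y_{t,c}/\sqrt A\bigr].
\]
The variable $A$ is the same for all children of $v$, and the expectation on the
left is positive.  Summing over the children and using
$\sum_cy_{t,c}\leq y_{t,v}$ gives $\sum_cz_{t,c}\leq z_{t,v}$.
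\end{proof}

\subsection{Charging movement to the hidden path}

\begin{proof}[Proof of Theorem~\ref{thm:separated}]
Only the movement bound remains.  Fix a child $c$ of $v$.  In a steady round put
$H_t=H(\hat\pi_t,\hat\pi_{t-1})$, and in other rounds put $H_t=0$.

In a steady round,
$|F_{\hat\pi_t}(\alpha_t)-F_{\hat\pi_{t-1}}(\alpha_t)|\leq CH_t^2$.  This is
trivial if the stored law is kept.  If it is replaced, then
$\beta=F_{\hat\pi_{t-1}}(\alpha_t)$ violates \eqref{eq:band} while
$\E_{\hat\pi_{t-1}}\Theta_{\alpha_t,\beta}=\delta_c$, so
Lemma~\ref{lem:violation} and \eqref{eq:slope} apply.  Also
$|\Delta z_{t,c}|\leq S_{t,c}|\Delta\beta_t|$ and
$|\Delta\alpha_t|\leq64^2|\Delta z_{t,v}|/S_{t,v}$.  Since $F_{\hat\pi_{t-1}}$ is
$C$-Lipschitz, a steady round satisfies
\begin{equation}\label{eq:steady}
 |\Delta z_{t,c}|\leq C_2\,q_{t,c}|\Delta z_{t,v}|+C\,S_{t,c}H_t^2
\end{equation}
for an absolute $C_2\geq1$.  In any other round, one of the two scales changes or
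the scale of $c$ stays zero.  Then
\begin{equation}\label{eq:unsteady}
 |\Delta z_{t,c}|\leq\max\{S_{t,c},S_{t-1,c}\}\leq J_{t,c}+q_{t,c}J_{t,v}.
\end{equation}

Now use the potential $P_t=S_{t,c}\Psi_{\hat\pi_t}(a_t,b_t)\geq0$, with $P_t=0$
when $S_{t,c}=0$.  In a steady round, first change the hidden pair and then the
stored law.  Lemma~\ref{lem:score} gives
\[
 \E_t\Delta P_t\leq
 C\delta_c^{-1/2}\,\E_t\bigl[|\Delta y_{t,c}|+q_{t,c}|\Delta y_{t,v}|\bigr]
 -S_{t,c}H_t^2.
\]
In any other round, Lemma~\ref{lem:score} and \eqref{eq:unsteady} give
$\E_t\Delta P_t\leq\E_tP_t\leq C\delta_c^{-1/2}(J_{t,c}+q_{t,c}J_{t,v})$.
Since $P_0=0$, summing these inequalities bounds $\E\sum_tS_{t,c}H_t^2$.  With
\eqref{eq:steady} and \eqref{eq:unsteady} we obtain
\[
 V(z_c)\leq C_2\,\E\sum_tq_{t,c}|\Delta z_{t,v}|
 +C\delta_c^{-1/2}\,\E\sum_t\Bigl(|\Delta y_{t,c}|+J_{t,c}
 +q_{t,c}\bigl(|\Delta y_{t,v}|+J_{t,v}\bigr)\Bigr).
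\]
The terms containing $q_{t,c}$ vanish when $v=o$.  Multiply by $W_c$ and sum over
$c$.  Use $W_c\leq W_v/\tau$, \eqref{eq:q}, Lemma~\ref{lem:scales}, and
$4\delta_c=\max\{\eta_c,\eta_v\}$.  The result is
\[
 \sum_{v\neq o}W_vV(z_v)\leq\frac{16C_2}{\tau}\sum_{v\neq o}W_vV(z_v)
 +C\sum_{v\neq o}W_v\,\eta_v^{-1/2}\,V(y_v).
\]
The constant $C_2$ does not depend on $\tau$.  Take $\tau=32C_2$.
\end{proof}

\section{Removing the separation assumption}\label{sec:embed}

We cut the tree at random at every scale, as in probabilistic tree
embeddings~\cite{FRT}.  Such embeddings usually lose a logarithmic factor.  We
avoid this loss by giving a larger tolerance to an edge whose weight was
increased.  The effective length of edge $v$ then becomes
$W_v^{3/4}\ell_v^{1/4}$.  The constant $\tau$ is now fixed.

\begin{lemma}[Random reattachment]\label{lem:embed}
For every weighted rooted tree $\cT$ there are random weights $W_v$ and a random
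tree $\cT'$ with the same nodes and root, in which the parent $v^*$ of $v$ is a
proper $\cT$-ancestor of $v$, such that for every $v\neq o$:
\begin{enumerate}
\item[(a)] $W_v\leq W_{v^*}/\tau$ if $v^*\neq o$;
\item[(b)] $d(v,v^*)\leq4\tau W_v$;
\item[(c)] $\E\sqrt{W_v/\ell_v}\leq C_3$, where $C_3$ is absolute;
\item[(d)] $\E\,d'(v,v^-)\leq C\ell_v$, where $d'$ is the path metric of $\cT'$
with edge lengths $\ell'_u=W_u^{3/4}\ell_u^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scales $R,R'$ range over the integer powers of $\tau$.  Write $u\prec v$ if $u$ is
a proper nonroot ancestor of $v$ in $\cT$.  Put $\phi_R(u)=(\ell_u/R)^{1/4}$ if
$\ell_u\leq4\tau R$, and $\phi_R(u)=0$ otherwise.  Then $\sum_R\phi_R(u)\leq C$.
Define
\[
 \kappa_R(v)=\frac1R\sum_{u\prec v:\ d(u,v)\leq5R}\ell_u\,\phi_R(u).
\]

\emph{Good edges.}
Let $P$ be a downward path of length $|P|\geq R$.  For fixed $u$ and $R'$, the
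edges $v\in P$ with $u\prec v$ and $d(u,v)\leq5R'$ have total length at most
$5R'$.  Exchanging sums gives
\[
 \sum_{v\in P}\ell_v\sum_{R'\leq R}\kappa_{R'}(v)
 \leq5\sum_u\ell_u\sum_{R'\leq R}\phi_{R'}(u),
\]
where $u$ ranges over the edges that contribute on the left.  Each such $u$ has
$\ell_u\leq4\tau R$, and either lies in $P$ or ends at most $5R$ above $P$.  Their
total length is at most $|P|+5R+4\tau R$.  So the right side is at most $K|P|/2$
for an absolute $K$.

Call $v$ \emph{$R$-good} if $\sum_{R'\leq R}\kappa_{R'}(v)\leq K$.  By Markov's
inequality, the $R$-good edges make up at least half the length of $P$.  An
$R$-good edge is also good at every smaller scale, and
\begin{equation}\label{eq:good}
 \sum_{R:\ v\text{ is $R$-good}}\kappa_R(v)\leq K.
\end{equation}

\emph{Marks.}
Let $h_R(v)$ be the total length of the $R$-good edges between the root and $v$.
For every $R$ and every integer $n\geq0$, draw an independent uniform point in
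$(nR,(n+1)R]$.  Call $v$ \emph{$R$-marked} if $(h_R(v^-),h_R(v)]$ contains a point
of scale $R$.  A downward path of length at least $4R$ has good length at least
$2R$, so it contains an $R$-marked edge.  An edge $v$ can be $R$-marked only if
it is $R$-good, and then with probability at most $\ell_v/R$.  If $u\prec v$, no
single point marks both edges.  A union bound over pairs of distinct points
gives
\begin{equation}\label{eq:pair}
 \Pr[u\text{ is $R'$-marked and }v\text{ is $R$-marked}]
 \leq\frac{\ell_u}{R'}\cdot\frac{\ell_v}{R}.
\end{equation}

\emph{The new tree.}
Let $W_v$ be the largest scale at which $v$ is marked.  It is almost surely
finite, by Borel--Cantelli.  Edge $v$ is marked at every scale
$R\leq\ell_v/4$, so $W_v>\ell_v/(4\tau)$.  Since $\Pr[W_v=R]\leq\ell_v/R$,
geometric sums give (c) and $\E\ell'_v\leq C\ell_v$.  Note also that
$\ell'_v=W_v\phi_{W_v}(v)\leq CW_v$.

Put $W_o=\infty$, and let $v^*$ be the nearest ancestor of $v$ with
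$W_{v^*}>W_v$.  This gives (a).  No edge between $v^*$ and $v$ is
$\tau W_v$-marked, which gives (b).

\emph{Stretch.}
The chain $v^-,(v^-)^*,\ldots$ passes through $v^*$, because all nodes strictly
between $v$ and $v^*$ have weight at most $W_v$.  The $\cT'$-path from $v$ to
$v^-$ thus consists of edge $v$ and the edges $u$ of this chain strictly below
$v^*$.  These have distinct weights $W_u\leq W_v$.  Those with $W_u<\ell_v$
contribute at most $C\ell_v$ in total.

Consider a chain edge $u$ with $W_u\geq\ell_v$.  All $\cT$-edges from node $u$
down to $v^-$ have weight less than $W_u$.  Hence $d(u,v^-)<4W_u$ and
$d(u,v)\leq5W_u$.  By \eqref{eq:pair}, the expected contribution of these edges
is at most
\[
 \sum_{R:\,v\text{ is $R$-good}}\ \sum_{R'\leq R}\
 \sum_{\substack{u\prec v\\ d(u,v)\leq5R'}}
 \frac{\ell_u\ell_v}{R'R}\,R'\phi_{R'}(u)
 =\ell_v\sum_{R:\,v\text{ is $R$-good}}\ \sum_{R'\leq R}\frac{R'}R\,\kappa_{R'}(v)
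 \leq2K\ell_v.
\]
The last step sums over $R$ first and then uses \eqref{eq:good}.  This proves
(d).
\end{proof}

\begin{theorem}[Following a hidden path]\label{thm:track}
On any tree of depth at most $D$, every hidden path $y$ has an adapted path $z$
such that
\[
 z_{t,i}\geq\tfrac1{32}\bigl(\E_t\sqrt{y_{t,i}}\bigr)^2
 \quad\text{for every leaf $i$ and round $t$},\qquad
 \E\Mov(z)\leq C\sqrt D\;\E\Mov(y).
\]
\end{theorem}

\begin{proof}
Draw $\cT'$ and its weights independently of the given probability space.  Put
$\eta_v=\sqrt{W_v/\ell_v}\,/(2C_3D)$.  Retain the nodes whose root path in $\cT'$
has total tolerance at most $1$.  Such a path uses only $\cT$-ancestors of its
last node.  By (c) and Markov's inequality, each node is retained with
probability at least $1/2$.

Fix the outcome of the draw.  Let $y'_{t,v}$ be the mass that $y_t$ places in the
$\cT'$-subtree of $v$.  Restricted to the retained nodes, $y'$ is a hidden path.
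Theorem~\ref{thm:separated} gives an adapted path $z'$.  Regard it as a path of
mass distributions on the nodes of $\cT$.  A leaf $i$ of $\cT$ is also a leaf of
$\cT'$, so if retained it receives mass at least $G_{t,i}/16$.

Route the flow on each edge of $\cT'$ along the corresponding path of $\cT$.  By
(b), the expected movement of $z'$ in $\cT$ is at most
\[
 4\tau\sum_vW_vV(z'_v)\leq C\sqrt D\sum_v\ell'_vV(y'_v)
 \leq C\sqrt D\sum_vd'(v,v^-)V(y_v).
\]
The first step uses $W_v\eta_v^{-1/2}=\sqrt{2C_3D}\,\ell'_v$.  The second routes
the flow of $y$ on each edge of $\cT$ through $\cT'$.  Finally, let $z$ be the
average of these mass distributions over the countably many outcomes of the
weights.  Convexity of movement and (d) complete the proof.
\end{proof}

\section{Comparison with the MoE optimum}\label{sec:minimax}

We now trade movement against service and remove the prior.  A similar
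square-root tradeoff appears in the dual scaling of~\cite{HLX}.

\begin{theorem}[Fractional algorithm]\label{thm:frac}
For every tree of depth at most $D$ and every $\lambda\geq1$, there is a
deterministic online algorithm whose path of states $z$ satisfies
\begin{equation}\label{eq:frac}
 \Serv(z)+\Mov(z)\leq64\lambda\Serv(y)+\frac{C\sqrt D}{\lambda}\Mov(y)
\end{equation}
for every finite request sequence and every path of states $y$.
\end{theorem}

\begin{proof}
First take a finitely supported distribution on pairs consisting of a request
sequence and a path $y$.  Pad the pairs to a common length with zero requests and
repeated states.  This leaves the right side of \eqref{eq:frac} unchanged and
cannot decrease the left side.  Let $\cF_t$ be generated by the first $t$
requests.

Take the path from Theorem~\ref{thm:track} and divide all its nonroot coordinates
by $\lambda$.  The result $z$ is an online path of states with
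$\E\Mov(z)\leq C\sqrt D\,\lambda^{-1}\E\Mov(y)$.  By Jensen's inequality,
\[
 \E_t\frac1{1+y_{t,i}}\geq\bigl(\E_t\sqrt{1+y_{t,i}}\bigr)^{-2}
 \geq\bigl(1+\sqrt{G_{t,i}}\bigr)^{-2}\geq\frac1{2(1+G_{t,i})}
 \geq\frac1{64\lambda(1+z_{t,i})}.
\]
The seminorm $N_t$ is $\cF_t$-measurable, monotone, and convex.  Hence
$f_t(z_t)\leq64\lambda\,\E_tf_t(y_t)$, and \eqref{eq:frac} holds in expectation.

An online algorithm assigns a state to each finite request prefix.  The set of
all algorithms is a product of compact convex sets, so it is compact.  For a
fixed pair, the left side of \eqref{eq:frac} is a continuous convex function of
finitely many coordinates of this product.  By the minimax theorem and the
preceding paragraph, any finite family of the constraints \eqref{eq:frac} has a
common solution.  Each constraint is closed.  By compactness, one algorithm
satisfies all of them.
\end{proof}

\section{Deterministic pathwise rounding}\label{sec:round}

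Rounding with a dead band is the method of \cite{DA} on the unit star.  Coester
and Cosson use hysteresis to discretize fractional $k$-server algorithms on
trees~\cite{CC}.  Applying one superadditive map to all subtree masses is an idea
of Bubeck et al.~\cite{BCLLM}.  We use a dead band that is itself superadditive.

\begin{theorem}[Deterministic tree rounding]\label{thm:round}
On any tree, every path of states $z$ can be converted deterministically and
online into allocations $x_1,\ldots,x_T$, starting from any $x_0$, such that
\[
 1+z_{t,i}\leq4(1+x_{t,i})\quad\text{for all }t,i,\qquad
 \sum_{t=1}^T\lVert x_t-x_{t-1}\rVert\leq\Mov(z)+kL.
\]
In particular, $f_t(x_t)\leq4f_t(z_t)$.
\end{theorem}

\begin{proof}
Write $a_+=\max\{a,0\}$ and put $n_{t,o}=k$.  For $v\neq o$, let $n_{0,v}=0$, and
let $n_{t,v}$ be the point nearest to $n_{t-1,v}$ in the interval
\[
 \bigl[(\lfloor z_{t,v}\rfloor-2)_+,\ (\lfloor z_{t,v}\rfloor-1)_+\bigr].
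\]

We claim that $n_t$ is an integral state.  The constraint at the root holds
because $n_{t,c}\leq z_{t,c}$.  Fix $v\neq o$.  The update is monotone in both the
old counter and the current mass, so induction on $t$ gives
$n_{t,v}\geq n_{t,c}$ for each child $c$.  This suffices if at most one child has
a positive counter.  If at least two do, then
$\lfloor z_{t,v}\rfloor\geq\sum_c\lfloor z_{t,c}\rfloor\geq\sum_cn_{t,c}+2$, and
again $n_{t,v}\geq\sum_cn_{t,c}$.

For an integer $j\geq1$, the condition $n_{t,v}\geq j$ becomes true only when
$z_{t,v}\geq j+2$, and becomes false only when $z_{t,v}<j+1$.  Each change
therefore requires a new crossing of $[j+1,j+2]$.  Summing over $j$ gives
$\sum_t|\Delta n_{t,v}|\leq\sum_t|\Delta z_{t,v}|$, so $\Mov(n)\leq\Mov(z)$.

Realize $n$ by $k$ tokens that start at the root and travel total distance
$\Mov(n)$.  Pair each token with a replica.  Whenever a token ends a round at a
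leaf, move its replica to that leaf.  Otherwise leave the replica in place.  By
the triangle inequality, each replica travels at most $L$ farther than its
token.  Finally, $x_{t,i}\geq n_{t,i}>z_{t,i}-3$, so
$1+z_{t,i}\leq4(1+x_{t,i})$.
\end{proof}

\begin{remark}
The expected allocation of a randomized algorithm is a deterministic fractional
path, and by convexity it costs no more.  Theorem~\ref{thm:round} thus shows
that, on each individual tree, randomization improves the ratio by a factor of
at most four.
\end{remark}

\section{Composition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Round the algorithm of Theorem~\ref{thm:frac} by Theorem~\ref{thm:round}.  For
every path $y$,
\begin{equation}\label{eq:tradeoff}
 \ALG_{\rm det}\leq256\lambda\Serv(y)+\frac{C\sqrt D}{\lambda}\Mov(y)+kL.
\end{equation}
An optimal sequence of allocations has $\Serv(y)+\Mov(y)\leq\OPT+kL$.  Take
$\lambda=D^{1/4}$.
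\end{proof}

The model extends to any metric on the experts, with each replica paying the
distance it travels.

\begin{corollary}[Other metrics]\label{cor:metrics}
Let $m\geq2$.  Every $m$-point ultrametric admits deterministic ratio
$O(\log^{1/4}m)$.  Every $m$-point metric admits randomized ratio
$O(\log^{3/4}m)$.  Both bounds hold for all $k$.
\end{corollary}

\begin{proof}
Rounding distances to powers of a constant turns an ultrametric into an HST with
constant distortion.  Reduce its depth to $O(\log m)$ as in
Section~\ref{sec:source}, and apply Theorem~\ref{thm:upper}.  For a general
metric, sample a noncontracting tree of depth $O(\log m)$ and expected stretch
$O(\log m)$.  The stretch affects only the movement term of
\eqref{eq:tradeoff}.  The ratio is thus
$O(\lambda+\lambda^{-1}\log^{3/2}m)$.  Take $\lambda=\log_2^{3/4}m$.
\end{proof}

\section{A matching lower bound}

The instance is a hierarchy of fair coin flips.  No online algorithm can profit
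from moving.  An offline algorithm sees the small imbalance of each group of
flips, and its gains multiply across the levels.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $j_0=\lceil D^{7/8}\rceil$.  Take a complete binary tree whose levels are
numbered from $j_0$ at the root to $D$ at the leaves.  For $j_0\leq j<D$ put
\[
 n_j=\Bigl\lceil\frac{j^2}{8D}\Bigr\rceil,\qquad
 \theta_j=\frac{2n_j}j,\qquad w_D=1,\qquad w_j=\frac{n_j}2\,w_{j+1}.
\]
For large $D$ we have $n_j\geq4$ and $\theta_j\leq j/(2D)\leq1/2$.  An edge whose
lower end is at level $j$ has length $w_j$.  The leaves form an ultrametric.  Let
$\mu=k/m\geq1$.

A \emph{visit} to a leaf is one round with workload $(1+\mu)^2$ there and zero
elsewhere.  A visit to a node of level $j<D$ consists of $n_j$ successive visits
to its children, each chosen by an independent fair coin.  A visit at level $j$
lasts $w_j2^{D-j}$ rounds.  It requests each leaf below the node $w_j$ times in
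expectation.  The input consists of many visits to the root.  Let $T$ be its
length and $i_t$ the leaf requested in round $t$.

\emph{Online cost.}
It suffices to consider a deterministic algorithm.  Let $\Lambda_t(i)$ be the
expected number of requests to $i$ in rounds $t,\ldots,T$, given
$i_1,\ldots,i_t$.  Put $\Lambda_{T+1}=0$.  The current round contributes $w_D=1$ to
$\Lambda_t(i_t)$.  For the ancestor of $i_t$ at level $j<D$, the child visits that
remain in its current visit contribute the same amount to every leaf below it.
This amount is at most $n_jw_{j+1}/2=w_j$.  Later visits to the root contribute
equally to all leaves.  By \eqref{eq:norm},
$\langle\Lambda_t,x-x'\rangle\leq\lVert x-x'\rVert$ for all allocations $x,x'$.

Since $x_t$ depends only on $i_1,\ldots,i_t$,
\begin{align*}
 \E\sum_tx_{t,i_t}&=\E\sum_t\langle\Lambda_t-\Lambda_{t+1},x_t\rangle
 =\E\langle\Lambda_1,x_0\rangle+\E\sum_t\langle\Lambda_t,x_t-x_{t-1}\rangle\\
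 &\leq\mu T+\E\sum_t\lVert x_t-x_{t-1}\rVert.
\end{align*}
The tangent bound $(1+\mu)^2/(1+x)\geq1+2\mu-x$ now gives
\begin{equation}\label{eq:online}
 \E\ALG\geq(1+\mu)T.
\end{equation}

\emph{Offline service.}
Start with fractional mass $\mu$ at every leaf.  For a visit at level $j<D$,
encode its $n_j$ coins as signs and let $\bar\xi$ be their mean.  At the start of
the visit, multiply the leaf masses below the two children by
$1+\theta_j\bar\xi$ and $1-\theta_j\bar\xi$, according to their signs.  Undo this at
the end of the visit.  The leaves below a node have equal masses when a visit to
it starts, so total mass is preserved.

In a fixed round, the requested leaf has mass $\mu\prod_jY_j$.  Here
$Y_j=1+\theta_j\xi\bar\xi$, where $\xi$ is the current sign of the current visit at
level $j$.  The $Y_j$ depend on disjoint sets of coins and are independent.  We
have $\E[\xi\mid\bar\xi]=\bar\xi$ and $\E\bar\xi^2=1/n_j$.  Therefore
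\[
 \E Y_j=1+\frac2j,\qquad
 \E\frac1{Y_j}=\E\frac{1-\theta_j\bar\xi^2}{1-\theta_j^2\bar\xi^2}
 \leq1-\frac{\theta_j(1-\theta_j)}{n_j}\leq1-\frac2j+\frac1D.
\]
The expected service cost per round is at most
\[
 \frac{(1+\mu)^2}{\mu}\prod_{j=j_0}^{D-1}\Bigl(1-\frac2j+\frac1D\Bigr)
 \leq2e\,(1+\mu)\Bigl(\frac{j_0}D\Bigr)^2\leq C(1+\mu)D^{-1/4}.
\]

\emph{Offline movement.}
Let $M$ be the mass per leaf at the start of a fixed visit at level $j$.  It is
independent of that visit's coins, and
$\E M=\mu\prod_{j_0\leq i<j}(1+2/i)\leq\mu(j/j_0)^2$.  The visit twice moves mass
$2^{D-j-1}M\theta_j|\bar\xi|$ over distance $2\sum_{i>j}w_i\leq4w_{j+1}$.  Dividing
by its duration gives a cost per round of at most
$8M\theta_j|\bar\xi|/n_j=16M|\bar\xi|/j$.  Since
$\E|\bar\xi|\leq n_j^{-1/2}\leq\sqrt{8D}/j$, each level costs at most
$16\mu\sqrt{8D}/j_0^2$ per round in expectation.  All levels together cost at most
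$C\mu D^{3/2}/j_0^2\leq C\mu D^{-1/4}$ per round.

Rounding this path by Theorem~\ref{thm:round} gives
$\E\OPT\leq C(1+\mu)D^{-1/4}T+2kL$.  Compare this with \eqref{eq:online} and let
$T\to\infty$.
\end{proof}

Since $m\leq2^D$ and $k=m$ is allowed, the lower bound is also
$\Omega(\log^{1/4}m)$ and, for $k=m$, $\Omega(\log^{1/4}k)$.  The ultrametric bound
in Corollary~\ref{cor:metrics} is therefore optimal, and no constant ratio holds
on all networks.

\section{Relation to server problems and open directions}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $\CRdet(D)$ and
$\CRrand(D)$ are both $\Theta(D^{1/4})$.  The constant ratio of \cite{DA} extends
to every fixed depth, and its conclusion that randomization gives no asymptotic
gain extends to all trees.

The closest work on trees concerns the $k$-server problem against an adversary
with fewer servers.  There, each request asks for one server and carries no
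service cost.  Bansal, Eli\'a\v{s}, Je\.z, and Koumoutsos obtain a deterministic
ratio exponential in the depth~\cite{BEJK}.  The methods of \cite{BCLLM,BGMN} give
a fractional ratio $O(D)$ with a constant factor more servers.  Bienkowski,
Byrka, Coester, and Je\.z prove a lower bound of $\Omega(\log D)$~\cite{BBCJ}.
Their recursion also accumulates a small advantage in mass at each level, though
it is built from paging instances.  Exploiting the imbalance of random choices at
many scales is an idea used in the lower bounds of Bubeck, Coester, and
Rabani~\cite{BCR}.

Three questions remain.  Our fractional algorithm comes from minimax and
compactness, and we do not know a polynomial-time algorithm with the same
dependence on $D$.  On general $m$-point metrics, the randomized ratio lies
between $\Omega(\log^{1/4}m)$ and $O(\log^{3/4}m)$.  Finally, our absolute
constants are large and have not been optimized.

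\end{document}
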